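\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bdiag}{Bdiag}

\title{A Short Proof of Consistency for the\\ Leave-Three-Cluster-Out Variance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koles\'ar, Min, Wang, and Zhang (2026) study the leave-out estimator of a quadratic form in regression coefficients, with many covariates and growing clusters. Their main theorem states that a leave-three-cluster-out estimator of its variance is unbiased and consistent. This paper gives a short, self-contained proof. We expand the leave-out residuals by inclusion--exclusion over the omitted clusters, and a simple recursion shows that the terms are square summable. No product of two leave-out projections has to be evaluated. The proof yields a finite-sample variance bound and needs only part of the original rate conditions. In the leading case with unrestricted within-cluster dependence, the largest cluster may have size $o(n^{1/4})$ instead of $o(n^{1/5})$. We also give a short proof of the accompanying central limit theorem.

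\bigskip\noindent\textbf{Keywords:} Clustered data, many covariates, leave-out estimation, inclusion--exclusion

\bigskip\noindent\textbf{JEL codes:} C12, C36, C55
\end{abstract}

\section{Introduction}

Consider two linear regressions on the same nonrandom covariates $W_{i,g}\in\R^d$,
\begin{equation}\label{eq:model}
Y_{i,g}=W_{i,g}'\gamma+U_{i,g},\qquad X_{i,g}=W_{i,g}'\pi+V_{i,g},\qquad \E U_{i,g}=\E V_{i,g}=0,
\end{equation}
for units $i$ in independent clusters $g$. The target is $\theta=\pi'A_0\gamma$, with $A_0$ known. Both $d$ and the cluster sizes may grow with the sample size $n$. Targets of this form arise with many instruments, in variance decompositions, and in tests of many restrictions.

Koles\'ar, Min, Wang, and Zhang (2026), henceforth KMPW, base inference on the leave-out estimator of Kline, Saggio, and S{\o}lvsten (2020) and a leave-three-cluster-out (L3CO) estimator of its variance. Their main result, Theorem 4.1, is that the L3CO estimator is unbiased and consistent. The estimator is a triple sum whose terms use different regressions, so its variance involves products of projections that omit different clusters. KMPW evaluate these products by partitioned inversion. They then separate signal from noise in each factor and bound sixteen remainders, most of which split into further cases.

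This paper does three things. First, it proves that theorem without evaluating any such product. We expand the inverse of a principal submatrix of the annihilator matrix by inclusion--exclusion over its clusters, and show that the terms satisfy a Bessel-type inequality. This gives one bound for any weighted sum of L3CO residuals. Both the mean and the variance of the estimator follow from that bound and elementary moment estimates. Second, it weakens the rate conditions (Remark~\ref{rem:rates}) and avoids an auxiliary inequality of the original proof that can fail (Remark~\ref{rem:gap}). Third, it gives a short proof of asymptotic normality, KMPW's Theorem 3.1, so that the validity of the $t$-test is established in full. We do not treat their conservative leave-two-cluster-out estimator.

Two lines of earlier work are relevant. The first is on leave-out inference. Leave-three-out variance estimation is due to Anatolyev and S{\o}lvsten (2023), and Yap (2025) adapts it to instrumental variables. Both assume independent observations. Anatolyev and S{\o}lvsten compute leave-three-out residuals recursively from leave-two-out residuals, and our recursion is a differenced relative of theirs. The closest work is KMPW, whose proof is the only one we know for the clustered estimator. We owe to their Lemma C.1 the idea of sorting the parts of a leave-out inverse by the indices on which they depend. Our addition is to bound all parts of a given order at once, without computing them. Other variance estimators for quadratic forms are studied by Ligtenberg (2025), Mikusheva, S{\o}lvsten, and Jing (2026), Sunada, Matsushita, and Otsu (2026), and Wu, Shi, and Guo (2026).

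The second line supplies standard tools. Our expansion is M\"obius inversion on subsets (Rota 1964). Lemma~\ref{lem:hoeffding} is a familiar consequence of the Hoeffding decomposition (Hoeffding 1948; Efron and Stein 1981), and can be read as a bound on the discrete divergence operator of Decreusefond and Halconruy (2019). Stein's method is an established route to normal limits for quadratic forms (Chatterjee 2008; D\"obler and Peccati 2017). The only result we quote beyond textbook facts is Stein's inequality \eqref{eq:stein}, and the proof of the main theorem does not use it.

\section{Setup}

We keep the notation of KMPW. There are $G$ clusters, of sizes $n_g\le n_G$, with $n=\sum_gn_g$. The observations are stacked in $Y,X\in\R^n$ and in $W\in\R^{n\times d}$, which has full column rank. Subscripts $g,h,k$ select cluster blocks. Thus $N_{g,h}$ is a block of a matrix $N$, $N_{g,h}'$ is the transpose of that block, and $N_{g,\bullet}$ and $N_{\bullet,g}$ are a block row and a block column. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, uniformly in $n$ and in the cluster indices.

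Let $P=W(W'W)^{-1}W'$, $M=I-P$, and
\[
A=W(W'W)^{-1}A_0(W'W)^{-1}W',\qquad B=A-M\Bdiag(M_{g,g}^{-1}A_{g,g}),
\]
where $\Bdiag$ forms a block diagonal matrix. The leave-out estimator and its variance are
\[
\hat\theta_{\rm LO}=X'BY,\qquad \omega_n^2=\V(\hat\theta_{\rm LO}).
\]
Put $\Pi=W\pi$ and $\Gamma=W\gamma$. Then $\Pi'B\Gamma=\theta$ and $B_{g,g}=0$, so $\hat\theta_{\rm LO}$ is unbiased. KMPW state their conditions after dividing by $\|(W'W)^{-1/2}A_0(W'W)^{-1/2}\|=\|A\|$. Equivalently, we rescale $A_0$ so that $\|A\|=1$.

\section{Asymptotic Normality}

The first assumption is Assumption 1 of KMPW. Let $\Omega_g$ be the covariance matrix of $(U_g',V_g')'$.

\begin{ass}\label{ass:1}
\begin{enumerate}
\item Model \eqref{eq:model} holds, and the pairs $(U_g,V_g)$ are independent over $g$.
\item The eigenvalues of the matrices $M_{g,g}$ are bounded away from zero.
\item For a fixed $q\ge2$, $\E|U_{i,g}|^{2q}+\E|V_{i,g}|^{2q}\lesssim1$. All eigenvalues of the matrices $\Omega_g$ lie in $[c,u_n]$, for a constant $c>0$ and a sequence $u_n$.
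\end{enumerate}
\end{ass}

For the rate conditions, let $H=B'\Pi$, $\tilde H=B\Gamma$, and
\begin{gather*}
\mu_n^2=\|H\|^2,\qquad \tilde\mu_n^2=\|\tilde H\|^2,\qquad \kappa_n=\|B\|_F^2,\qquad s_n=\mu_n^2+\tilde\mu_n^2+\kappa_n,\\
\zeta_{H,n}=\max_g\|H_g\|^2,\quad \zeta_{\tilde H,n}=\max_g\|\tilde H_g\|^2,\quad
\lambda_n=\max_g\|P_{g,g}\|,\quad \nu_n=u_n^{\frac{q-2}{q-1}}n_G^{\frac q{q-1}}.
\end{gather*}

\begin{ass}\label{ass:2}
\begin{enumerate}
\item $\|\Pi_g\|^2+\|\Gamma_g\|^2\lesssim n_G$.
\item $\delta_{1,n}=o(s_n^2)$, where
\[
\delta_{1,n}=u_n^3(\mu_n^2+\tilde\mu_n^2)+u_n^4\kappa_n+\nu_n(\zeta_{H,n}\mu_n^2+\zeta_{\tilde H,n}\tilde\mu_n^2)+\nu_n(u_n^2\lambda_n+\nu_n\lambda_n^2)\kappa_n.
\]
\end{enumerate}
\end{ass}

\begin{rem}
Assumption 2 of KMPW implies Assumption~\ref{ass:2}. The first parts coincide. Their second part multiplies the first two terms of $\delta_{1,n}$ by a logarithmic factor $\eta_n\ge1$, and adds $\nu_n\kappa_n$. The factor comes from a triangular truncation of $B$ in their martingale argument, which we do not need.
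\end{rem}

\begin{thm}\label{thm:clt}
Under Assumptions~\ref{ass:1} and \ref{ass:2}.1, $\omega_n^2\gtrsim s_n$, and the Wasserstein distance between $(\hat\theta_{\rm LO}-\theta)/\omega_n$ and $\mathcal N(0,1)$ is $\lesssim\delta_{1,n}^{1/2}/\omega_n^2$. If Assumption~\ref{ass:2}.2 also holds, then
\[
(\hat\theta_{\rm LO}-\theta)/\omega_n\rightsquigarrow\mathcal N(0,1).
\]
\end{thm}

\section{Variance Estimator}

Let $\tilde Y_{g,-hk}=Y_g-W_g\hat\gamma_{-ghk}$ and $\tilde X_{g,-hk}=X_g-W_g\hat\pi_{-ghk}$, where the coefficients are least squares estimates that omit the set of clusters $\{g,h,k\}$. A repeated index is omitted once. For $g\ne h$, put
\[
S_{g,h}=M_{g,g}-M_{g,h}M_{h,h}^{-1}M_{h,g},\qquad
\tilde M_{g,k,-gh}=S_{g,h}^{-1}(M_{g,k}-M_{g,h}M_{h,h}^{-1}M_{h,k}).
\]
The L3CO estimator of KMPW is
$\hat\omega^2_{n,\rm L3CO}=\hat v_1+2\hat v_2+\hat v_3-\hat v_4-\hat v_5$, where
\begin{align*}
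\hat v_1&=\sum_{g,h,k}(X_h'B_{h,g}Y_g)(X_k'B_{k,g}\tilde Y_{g,-hk}),\\
\hat v_2&=\sum_{g,h,k}(X_h'B_{h,g}Y_g)(Y_k'B_{g,k}'\tilde X_{g,-hk}),\\
\hat v_3&=\sum_{g,h,k}(Y_h'B_{g,h}'X_g)(Y_k'B_{g,k}'\tilde X_{g,-hk}),\\
\hat v_4&=\sum_{g,h,k}(\tilde Y_{h,-gk}'B_{g,h}'X_g)(Y_h'B_{g,h}'\tilde M_{g,k,-gh}X_k),\\
\hat v_5&=\sum_{g,h,k}(\tilde X_{h,-gk}'B_{h,g}Y_g)(Y_h'B_{g,h}'\tilde M_{g,k,-gh}X_k).
\end{align*}
Terms that contain a diagonal block of $B$ are zero. For distinct $g,h,k$, let
\[
\tilde S_{k,gh}=S_{k,g}-(M_{k,h}-M_{k,g}M_{g,g}^{-1}M_{g,h})S_{h,g}^{-1}(M_{h,k}-M_{h,g}M_{g,g}^{-1}M_{g,k}),
\]
and let $\phi_n=\max_g\sum_h\|P_{g,h}\|^2$.

\begin{ass}\label{ass:3}
\begin{enumerate}
\item $\|S_{h,g}^{-1}\|\lesssim1$ and $\|\tilde S_{k,gh}^{-1}\|\lesssim1$ whenever the indices are distinct.
\item $\delta_{2,n}=o(s_n^2)$, where
\[
\delta_{2,n}=u_n\nu_n(\zeta_{H,n}+\zeta_{\tilde H,n})\kappa_n+u_nn_G^3(\lambda_n^2+\phi_n^2\lambda_n)\kappa_n.
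\]
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:rates}
Assumption 3 of KMPW implies Assumption~\ref{ass:3}. The first parts coincide, and their second part requires both $\delta_{2,n}$ and
\begin{multline*}
\big[u_nn_G^3(\phi_n+\phi_n^3)\lambda_n^2+u_n^2n_G^2\phi_n\lambda_n+u_n^2n_G\phi_n(\zeta_{H,n}+\zeta_{\tilde H,n})+u_n^4n_G\lambda_n^2\big]\kappa_n\\
+u_nn_G^2\phi_n\lambda_n^3(\mu_n^2+\tilde\mu_n^2)
\end{multline*}
to be $o(s_n^2)$. In their Scenario 1, $\kappa_n\asymp n$, $\phi_n\lesssim1$, and $\zeta_{H,n}+\zeta_{\tilde H,n}\lesssim n_G$. Whatever the dependence within clusters, we may take $u_n\lesssim n_G$, and then $\delta_{1,n}+\delta_{2,n}\lesssim n_G^4s_n$. So $n_G^4=o(n)$ suffices, where KMPW ask for $n_G^5=o(n)$.
\end{rem}

The following result therefore contains Theorem 4.1 of KMPW.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1}, \ref{ass:2}.1, and \ref{ass:3}.1,
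\[
\E\hat\omega^2_{n,\rm L3CO}=\omega_n^2\qquad\text{and}\qquad \V(\hat\omega^2_{n,\rm L3CO})\lesssim\delta_{1,n}+\delta_{2,n}.
\]
If Assumptions~\ref{ass:2}.2 and \ref{ass:3}.2 also hold, then $\hat\omega^2_{n,\rm L3CO}/\omega_n^2\convP1$.
\end{thm}

\begin{rem}\label{rem:gap}
The original proof repeatedly uses $\sum_h\|B_{g,h}\|^2\lesssim\phi_n+\lambda_n^2$, a part of KMPW's Lemma G.2. This can fail when clusters grow. Take $m$ groups of four clusters, each cluster of size $m$. Let $W$ have one dummy for each pair $(j,i)$ of a group and a position within a cluster. Let $A_0/4$ be the permutation matrix that exchanges $(j,i)$ with $(i,j)$. Then $P_{g,h}=I_m/4$ within groups and $P_{g,h}=0$ across groups. So $\lambda_n=\phi_n=1/4$, and Assumptions~\ref{ass:1}.2 and \ref{ass:3}.1 hold. Across groups, $B_{g,h}=A_{g,h}$ has one nonzero entry, equal to $1/4$, and hence $\sum_h\|B_{g,h}\|^2\ge(m-1)/4$. Our proof does not use the inequality, so their theorem is unaffected.
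\end{rem}

KMPW also propose the nonnegative estimator
$\tilde\omega^2_{n,\rm L3CO}=|\hat\omega^2_{n,\rm L3CO}-\hat v_4-\hat v_5|+|\hat v_4+\hat v_5|$. We recover its consistency as well.

\begin{cor}\label{cor:t}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, $\tilde\omega^2_{n,\rm L3CO}/\omega_n^2\convP1$. The $t$-statistic for $\theta$ based on either variance estimator is asymptotically standard normal.
\end{cor}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anatolyev, S., and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236. arXiv:2003.07320.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.
\item Decreusefond, L., and H. Halconruy (2019). Malliavin and Dirichlet structures for independent random variables. \emph{Stochastic Processes and their Applications} 129. arXiv:1707.07915.
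\item D\"obler, C., and G. Peccati (2017). Quantitative de Jong theorems in any dimension. \emph{Electronic Journal of Probability} 22. arXiv:1603.00804.
\item Efron, B., and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\item Koles\'ar, M., P. Min, W. Wang, and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537, version of February 2026.
\item Ligtenberg, J. W. (2025). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.
\item Mikusheva, A., M. S{\o}lvsten, and B. Jing (2026). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.
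\item Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys} 8, 210--293.
\item Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 2, 340--368.
\item Sunada, K., Y. Matsushita, and T. Otsu (2026). Power enhancement via cross-fit variance estimation: Applications to specification, overidentification, and many-restriction testing. arXiv:2610.06119.
\item Wu, J., H. Shi, and X. Guo (2026). Inference for the cluster jackknife instrumental variables estimator with many instruments. arXiv:2612.05009.
\item Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
\end{list}

\newpage
\appendix
\noindent{\huge\textbf{Appendix}}
\bigskip

We drop the subscript $n$ and write $m=n_G$, $p_{gh}=\|P_{g,h}\|$, and $\delta=\delta_1+\delta_2$. The bounds to be proved are nondecreasing in $u$, so we may take $u=\max_g\|\Omega_g\|$. Then
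\begin{equation}\tag{N1}\label{N1}
u\lesssim m,\qquad um\lesssim\nu\lesssim m^2,\qquad \lambda\le\min(1,\phi).
\end{equation}
The first bound holds because $\tr\Omega_g\lesssim m$, and it implies the second. The third uses $P_{g,g}=\sum_hP_{g,h}P_{h,g}$.

We treat the two regressions as one. Let $Z=(Y',X')'$, $\bar Z=\E Z$, and $\eps=Z-\bar Z$, with cluster blocks $Z_g=(Y_g',X_g')'$, and let $\Omega=\E\eps\eps'$. When acting on these vectors, $W$, $P$, and $M$ stand for $I_2\otimes W$, $I_2\otimes P$, and $I_2\otimes M$. This changes none of the operator norms in the assumptions. Put
\[
\cB=\begin{pmatrix}0&0\\B&0\end{pmatrix},\qquad \cS=\cB+\cB'.
\]
Then $\hat\theta_{\rm LO}=\frac12Z'\cS Z$. Since $\cS_{g,g}=0$, the terms of this form that involve different sets of errors are uncorrelated, and
\begin{equation}\tag{N2}\label{N2}
\hat\theta_{\rm LO}-\theta=\eps'\cS\bar Z+\tfrac12\eps'\cS\eps,\qquad
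\omega^2=\bar Z'\cS\Omega\cS\bar Z+\tfrac12\tr(\cS\Omega\cS\Omega).
\end{equation}
As $\cS\bar Z=(H',\tilde H')'$ and $\|\cS\|_F^2=2\kappa$, this gives $\omega^2\ge c(\mu^2+\tilde\mu^2)+c^2\kappa\gtrsim s$.

Let $e_g=\|H_g\|^2+\|\tilde H_g\|^2$, $\kappa_g=\|\cS_{g,\bullet}\|_F^2$, and $\ell_g=\min(\lambda,\kappa_g)$. These satisfy
\begin{equation}\tag{N3}\label{N3}
\sum_g\kappa_g=2\kappa,\qquad \sum_g\ell_g^2\le\sum_g\ell_g\kappa_g\le2\lambda\kappa,\qquad \nu\sum_g(e_g+u\ell_g)^2\lesssim\delta_1.
\end{equation}
The letters $C$ and $D$ always denote members of $\{\cB,\cB',\cS\}$. They have zero diagonal blocks, and
\begin{equation}\tag{N4}\label{N4}
\|C\|\lesssim1,\quad \|C_{g,h}\|\lesssim\lambda,\quad \|C_{g,\bullet}\|^2\lesssim\ell_g,\quad \|C_{g,\bullet}\|_F^2\le\kappa_g,\quad \|(C\bar Z)_g\|^2\le e_g.
\end{equation}
Indeed, $A=PAP$ and $\|P_{g,\bullet}\|^2=\|P_{g,g}\|\le\lambda$. So block rows and columns of $A$ have norm at most $\lambda^{1/2}$ and its blocks have norm at most $\lambda$, while $\|B-A\|\lesssim\lambda$. By transposition, the bounds for $C_{g,\bullet}$ also hold for $C_{\bullet,g}$. We use \eqref{N1}, \eqref{N3}, and \eqref{N4} without further mention.

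Finally, $\E_g$ integrates out cluster $g$, whereas $\E^g$ conditions on cluster $g$ and integrates out the others. Three elementary moment lemmas are collected in Appendix~\ref{sec:tech}.

\section{Proof of Theorem~\ref{thm:clt}}

Let $x_g=\eps_g'(\cS\bar Z)_g$, $y_g=\eps_g'(\cS\eps)_g$, $b_g=x_g+y_g/2$, and $\psi_g=x_g+y_g$. By \eqref{N2}, the standardized estimator is $\Theta=\sum_gb_g/\omega$, and
$\sum_g\E\psi_g^2=\bar Z'\cS\Omega\cS\bar Z+\tr(\cS\Omega\cS\Omega)\le2\omega^2$.

\paragraph{Step 1: Moments.}
Lemma~\ref{lem:mom}.1 gives $\E x_g^4\lesssim\nu e_g^2$, and Lemma~\ref{lem:mom}.2 gives
$\E^gy_g^4\lesssim(u^2\lambda+\nu\lambda^2)\|\eps_g\|^2\|\cS_{\bullet,g}\eps_g\|^2$.
By Lemma~\ref{lem:mom}.1 again, $\E y_g^4\lesssim\nu(u^2\lambda+\nu\lambda^2)\kappa_g$. Hence $\sum_g\E b_g^2\psi_g^2\lesssim\delta_1$. Now write
\[
\sum_gb_g\psi_g=\sum_g\big(b_g\psi_g-\E_g[b_g\psi_g]\big)+(\bar Z+\tfrac12\eps)'\cS\Omega\cS Z.
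\]
The first sum on the right has second moment $\lesssim\delta_1$ by Lemma~\ref{lem:hoeffding}. The last term has mean $\omega^2$ and variance $\lesssim\delta_1$ by Lemma~\ref{lem:quad}. So $\E(\sum_gb_g\psi_g-\omega^2)^2\lesssim\delta_1$.

\paragraph{Step 2: Normal approximation.}
Stein's inequality (Ross 2011, Theorem 3.1) bounds the Wasserstein distance from an integrable $\Theta$ to $\mathcal N(0,1)$ by
\begin{equation}\label{eq:stein}
\sup\big\{|\E[f'(\Theta)-\Theta f(\Theta)]|:\ \|f\|_\infty\le2,\ \|f'\|_\infty\le\sqrt{2/\pi},\ \|f''\|_\infty\le2\big\}.
\end{equation}
Since $\E_gb_g=0$ and $\Theta-\psi_g/\omega$ does not depend on cluster $g$,
\[
\E\Theta f(\Theta)=\omega^{-1}\sum_g\E b_g[f(\Theta)-f(\Theta-\psi_g/\omega)].
\]
By Taylor's theorem, Cauchy--Schwarz, and Step 1, \eqref{eq:stein} is therefore at most
\[
\E\Big|1-\omega^{-2}\sum_gb_g\psi_g\Big|+\omega^{-3}\Big(\sum_g\E b_g^2\psi_g^2\Big)^{1/2}\Big(\sum_g\E\psi_g^2\Big)^{1/2}\lesssim\frac{\delta_1^{1/2}}{\omega^2}.
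\]
Together with $\omega^2\gtrsim s$, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Leave-out algebra.}
For a set $T$ of at most three clusters, let $K_T$ be the matrix $M_{T,T}^{-1}$ padded with zeros to the size of $M$, with $K_\emptyset=0$. We write $K_{ghk}$ for $K_{\{g,h,k\}}$, and similarly for other sets. The matrices $M_{g,g}$, $S_{h,g}$, and $\tilde S_{k,gh}$ are the pivots in block Gaussian elimination of $M_{T,T}$, and $\|M\|\le1$. So Assumptions~\ref{ass:1}.2 and \ref{ass:3}.1 give $\|K_T\|\lesssim1$. By definition,
\begin{equation}\label{eq:interp}
(MK_Tx)_g=x_g\quad\text{for all $x$ and all $g\in T$.}
\end{equation}
The usual leave-out formulas take the form
\begin{equation}\label{eq:resid}
\tilde Z_{g,-hk}=(K_{ghk}M\eps)_g,\qquad \tilde M_{h,k,-hg}=(K_{gh}M)_{h,k},\qquad (K_{gh}M)_{h,g}=0\quad(g\ne h).
\end{equation}
For the first, let $r$ be the residual vector on all clusters from the fit that omits $T$. The fit is unique because $M_{T,T}$ is invertible. By the normal equations, $M$ fixes the vector obtained from $r$ by setting $r_T$ to zero. Hence $(M\eps)_T=(Mr)_T=M_{T,T}r_T$. The second formula is the partitioned inverse, and the third follows from the definition of $K_{gh}$.

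Now define
\[
\Delta_T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}K_J,\qquad\text{so that}\qquad K_T=\sum_{J\subseteq T}\Delta_J.
\]
The vector $\Delta_Tx$ vanishes outside $T$. The next lemma is the main idea of the proof.

\begin{lem}\label{lem:bessel}
For every $x\in\R^{2n}$:
\begin{enumerate}
\item $\sum_{|T|=j}\|\Delta_Tx\|^2\lesssim\lambda^{j-1}\|x\|^2$ for $j=1,2,3$.
\item The numbers $\rho_h=\max_{g\ne h}\|(K_{gh}x)_h\|$ satisfy $\sum_h\rho_h^2\lesssim\|x\|^2$, and $\|(\Delta_{gh}x)_g\|\lesssim p_{gh}\rho_h$ for $g\ne h$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $y_T=\Delta_Tx$. The case $j=1$ holds because $\|K_gx\|\lesssim\|x_g\|$. Let $|T|\ge2$ and $g\in T$. In the alternating sum for $(My_T)_g$, each $J$ that contains $g$ contributes $\pm x_g$ by \eqref{eq:interp}, and these terms cancel. The other terms give
\[
(My_T)_g=-(My_{T\setminus g})_g=(Py_{T\setminus g})_g,
\]
since $y_{T\setminus g}$ vanishes on cluster $g$. As $y_T=K_TMy_T$, we get $\|y_T\|^2\lesssim\sum_{g\in T}\|(Py_{T\setminus g})_g\|^2$. Summing over $T$,
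\[
\sum_{|T|=j}\|y_T\|^2\lesssim\sum_{|J|=j-1}\|Py_J\|^2\lesssim\lambda\sum_{|J|=j-1}\|y_J\|^2.
\]
The last step holds because $y_J$ is supported on at most two clusters and $\|P_{\bullet,g}\|^2\le\lambda$. This proves part 1.

For part 2, $(K_{gh}x)_h=(\Delta_hx+\Delta_{gh}x)_h$. So $\rho_h^2\le2\|\Delta_hx\|^2+2\sum_{g\ne h}\|\Delta_{gh}x\|^2$, and part 1 bounds $\sum_h\rho_h^2$. Finally, \eqref{eq:interp} gives $(M(K_{gh}-K_g)x)_g=0$, which reads
$M_{g,g}(\Delta_{gh}x)_g=P_{g,h}(K_{gh}x)_h$.
\end{proof}

\paragraph{Step 2: Weighted sums of residuals.}
A plus sign in place of an index denotes summation over that index. Let $\Lambda_g$ be the matrix that stacks the row $\eps_g'$ on $u^{1/2}I_{2n_g}$, so that $\|\Lambda_ga\|^2=(a'\eps_g)^2+u\|a\|^2$.

\begin{lem}\label{lem:sum}
Let $a_{ghk}\in\R^{2n_g}$ be a function of $(Z_g,Z_h,Z_k)$ that is zero if $g\in\{h,k\}$. Suppose $a_{ghk}$ and $a_{ghk}'\eps_g$ are square integrable. Put
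\[
F=\sum_{g,h,k}a_{ghk}'\tilde Z_{g,-hk},\qquad \bar F=\sum_g\E_g[a_{g++}'\eps_g].
\]
Then $\E F=\E\bar F$ and $\E(F-\bar F)^2\lesssim R_1+R_2+R_3+R_4$, where
\begin{align*}
R_1&=\sum_g\E\|\Lambda_ga_{g++}\|^2,& R_2&=u\sum_h\E\Big(\sum_gp_{gh}\|a_{gh+}\|\Big)^2,\\
R_3&=u\lambda\sum_{g,k}\E\|a_{g+k}\|^2,& R_4&=u\lambda\sum_{g,h,k}\E\|a_{ghk}\|^2.
\end{align*}
\end{lem}

\begin{proof}
Regard $a_{ghk}$ as a vector in $\R^{2n}$ supported on cluster $g$, and let $f=\sum_{g,h,k}(MK_{ghk}-I)a_{ghk}$. By \eqref{eq:resid},
\[
F-\bar F=\sum_l\big(f_l'\eps_l+a_{l++}'\eps_l-\E_l[a_{l++}'\eps_l]\big).
\]
The $(g,h,k)$ term of $f$ depends only on clusters $g,h,k$, and by \eqref{eq:interp} it vanishes on those clusters. So $f_l$ does not depend on cluster $l$, and $\E_l$ annihilates the $l$th summand. Hence $\E F=\E\bar F$, and Lemma~\ref{lem:hoeffding} gives
\[
\E(F-\bar F)^2\lesssim u\E\|f\|^2+\sum_g\E(a_{g++}'\eps_g)^2\lesssim u\E\|w\|^2+R_1,
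\]
where $w=\sum_{g,h,k}K_{ghk}a_{ghk}$, so that $f=Mw-\sum_ga_{g++}$. For a unit vector $x$, expanding $K_{ghk}$ gives
\[
x'w=\sum_ga_{g++}'(\Delta_gx)_g+\sum_{g\ne h}(a_{gh+}+a_{g+h}-a_{ghh})'(\Delta_{gh}x)_g+\sum_{g,h,k\text{ distinct}}a_{ghk}'(\Delta_{ghk}x)_g.
\]
Apply Cauchy--Schwarz, with Lemma~\ref{lem:bessel}.2 for the terms in $a_{gh+}$ and Lemma~\ref{lem:bessel}.1 for all others. Taking the supremum over $x$ and using $\lambda^2\le\lambda$,
\[
\|w\|^2\lesssim\sum_g\|a_{g++}\|^2+\sum_h\Big(\sum_gp_{gh}\|a_{gh+}\|\Big)^2+\lambda\sum_{g,k}\|a_{g+k}\|^2+\lambda\sum_{g,h,k}\|a_{ghk}\|^2.\qedhere
\]
\end{proof}

\paragraph{Step 3: The five components.}
For $h,k\ne g$, take
\[
a_{ghk}=\alpha_{ghk}C_{g,h}Z_h,\qquad \alpha_{ghk}=Z_g'D_{ghk}Z_k,\qquad
D_{ghk}=\begin{cases}D_{g,k}&\text{(case I)},\\ D_{g,h}(K_{gh}M)_{h,k}&\text{(case II)}.\end{cases}
\]
Exchanging the labels $h$ and $k$ shows that $\hat v_1,\hat v_2,\hat v_3$ equal $F$ in case I, with $(C,D)$ equal to $(\cB',\cB')$, $(\cB,\cB')$, $(\cB,\cB)$. Exchanging $g$ and $h$ shows that $\hat v_4,\hat v_5$ equal $F$ in case II, with $(C,D)$ equal to $(\cB',\cB')$, $(\cB,\cB')$. Sections~\ref{sec:R1}--\ref{sec:R34} show that $R_1+\dots+R_4\lesssim\delta$ in both cases. It remains to find the mean and variance of $\bar F$. Let $\tau(C,D)=\tr(C'\Omega D\Omega)$, a symmetric bilinear form, and let $z_g=\|Z_g\|^2$. By Lemma~\ref{lem:mom}.1, for nonrandom $N$,
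\begin{equation}\label{eq:Lambda}
\E z_g\lesssim m,\qquad \E\big[z_g\|\Lambda_gN\|_F^2\big]\lesssim\nu\|N\|_F^2.
\end{equation}

In case I, $\alpha_{gh+}=Z_g'(DZ)_g$, and so $\bar F=Z'C'\Omega DZ$. By Lemma~\ref{lem:quad}, it has mean $\bar Z'C'\Omega D\bar Z+\tau(C,D)$ and variance $\lesssim\delta_1$.

In case II, $\alpha_{gh+}=Z_g'D_{g,h}\tilde Z_{h,-gg}$, and $\tilde Z_{h,-gg}$ does not depend on cluster $g$. Integrating out cluster $g$ and then exchanging the labels,
\[
\bar F=\sum_{g\ne h}(N_{gh}Z_g)'\tilde Z_{g,-hh},\qquad N_{gh}=D_{h,g}'\Omega_hC_{h,g}.
\]
This is again a sum of residuals, so we apply Lemma~\ref{lem:sum} to the weights $a^*_{ghk}=1\{h=k\}N_{gh}Z_g$. Since $N_{g+}=(D'\Omega C)_{g,g}$, the new centering is the constant $\sum_g\tr(N_{g+}\Omega_g)=\tau(C,D)$. Also $\|N_{g+}\|_F^2\lesssim u^2\lambda\kappa_g$ and $\|N_{gh}\|_F\lesssim u\lambda\|C_{h,g}\|_F$. By \eqref{eq:Lambda} and Cauchy--Schwarz, the new remainders satisfy
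\[
R_1^*\lesssim\nu u^2\lambda\kappa,\qquad
R_2^*+R_3^*+R_4^*\lesssim u\phi\sum_{g,h}\E\|N_{gh}Z_g\|^2\lesssim u^3m\phi\lambda^2\kappa\lesssim um^3\phi^2\lambda\kappa.
\]
Thus $\bar F$ has mean $\tau(C,D)$ and variance $\lesssim\delta$.

It follows that $\V(\hat v_j)\lesssim\delta$ for $j=1,\dots,5$, and that
\begin{equation}\label{eq:means}
\E(\hat v_1+2\hat v_2+\hat v_3)=\bar Z'\cS\Omega\cS\bar Z+\tau(\cS,\cS),\qquad
\E(\hat v_4+\hat v_5)=\tau(\cS,\cB')=\tfrac12\tau(\cS,\cS).
\end{equation}
By \eqref{N2}, the difference of these means is $\omega^2$. Since $\omega^2\gtrsim s$, Chebyshev's inequality gives consistency. We finish by bounding $R_1,\dots,R_4$.

\subsection{Bound for $R_1$}\label{sec:R1}
Given $Z_g$, the variable $\alpha_{gh+}$ is affine in the other errors, with coefficient $Z_g'D_{ghk}$ on $\eps_k$. The formulas for $\alpha_{gh+}$ in Step 3 show that, in both cases,
\begin{equation}\label{eq:alpha}
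\E^g\alpha_{gh+}^2\lesssim(e_g+u\ell_g)z_g,\qquad \max_k\|D_{ghk}'Z_g\|^2\lesssim\lambda^2z_g.
\end{equation}
Here and below, Lemma~\ref{lem:mom}.2 is applied conditionally on $Z_g$.

In case I, $\Lambda_ga_{g++}$ is the product of $\xi=\Lambda_g(CZ)_g$ and $\chi=Z_g'(DZ)_g$. Lemma~\ref{lem:mom}.2 and \eqref{eq:alpha} give
\[
\E^g\|\Lambda_ga_{g++}\|^2\lesssim\big(\|\Lambda_g(C\bar Z)_g\|^2+u\|\Lambda_gC_{g,\bullet}\|_F^2\big)(e_g+u\ell_g)z_g+\nu\lambda^2z_g\|\Lambda_gC_{g,\bullet}\|_F^2.
\]
By \eqref{eq:Lambda} and $e_g\le\zeta_H+\zeta_{\tilde H}$,
\[
R_1\lesssim\nu\sum_g(e_g+u\kappa_g)(e_g+u\ell_g)+\nu^2\lambda^2\kappa\lesssim\delta.
\]

In case II, let $\chi=(\alpha_{gh+})_{h\ne g}$. Then $\chi=L\eps$, where $(Lx)_h=Z_g'D_{g,h}(K_{gh}Mx)_h$. We have $\|L\|_F^2\lesssim\sum_h\|D_{g,h}'Z_g\|^2\lesssim\lambda z_g$. Lemma~\ref{lem:bessel}.2, applied to $Mx$, gives $\|L\|^2\lesssim\lambda^2z_g$. By Cauchy--Schwarz,
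\[
\|\Lambda_ga_{g++}\|^2\le2\Big\|\sum_{h\ne g}\Lambda_gC_{g,h}\bar Z_h\chi_h\Big\|^2+2\|\xi\|^2\|\chi\|^2,\qquad \xi=(\Lambda_gC_{g,h}\eps_h)_{h\ne g}.
\]
The first squared norm on the right has conditional mean at most $u\|L\|^2\sum_h\|\Lambda_gC_{g,h}\bar Z_h\|^2$. Lemma~\ref{lem:mom}.2 applies to the second term. Together,
\[
\E^g\|\Lambda_ga_{g++}\|^2\lesssim(um\lambda^2+u^2\lambda+\nu\lambda^2)z_g\|\Lambda_gC_{g,\bullet}\|_F^2.
\]
By \eqref{eq:Lambda}, $R_1\lesssim\nu(u^2\lambda+\nu\lambda^2)\kappa\le\delta_1$.

\subsection{Bound for $R_2$}
In both cases $a_{gh+}=\alpha_{gh+}C_{g,h}Z_h$. Use Cauchy--Schwarz over $g$, and then Lemma~\ref{lem:mom}.2 with $\xi=C_{\bullet,h}Z_h$ and $\chi=\alpha_{gh+}$. By \eqref{eq:alpha},
\[
R_2\le u\sum_{g\ne h}p_{gh}^2\E\big[\|C_{\bullet,h}Z_h\|^2\alpha_{gh+}^2\big]
\lesssim um\sum_{g,h}p_{gh}^2\big[m\ell_h(e_g+u\ell_g)+\nu\lambda^2\kappa_h\big].
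\]
Now $m\ell_h(e_g+u\ell_g)\le(e_g+u\ell_g)^2/\phi+\phi m^2\ell_h^2$, and the row and column sums of $(p_{gh}^2)$ are at most $\phi$. Hence
\[
R_2\lesssim um\sum_g(e_g+u\ell_g)^2+um^3\phi^2\lambda\kappa+um\nu\phi\lambda^2\kappa\lesssim\delta_1+um^3\phi^2\lambda\kappa\le\delta.
\]

\subsection{Bounds for $R_3$ and $R_4$}\label{sec:R34}
Since $\E z_hz_k\lesssim m^2$ by Lemma~\ref{lem:mom}.1, for all $h,j,k\ne g$ we have
\begin{equation}\label{eq:crude}
\E^g\big[\|C_{g,h}Z_h\|^2\alpha_{gjk}^2\big]\lesssim m^2\|C_{g,h}\|_F^2\|D_{gjk}'Z_g\|^2.
\end{equation}
In both cases $\sum_k\|D_{gjk}'Z_g\|^2\lesssim\lambda z_g$. Taking $j=h$ gives $R_4\lesssim um^3\lambda^2\kappa\le\delta_2$.

In case II, even the double sum satisfies $\sum_{j,k}\|D_{gjk}'Z_g\|^2=\|L\|_F^2\lesssim\lambda z_g$. Since $\|a_{g+k}\|^2\le\sum_h\|C_{g,h}Z_h\|^2\sum_j\alpha_{gjk}^2$, \eqref{eq:crude} also gives $R_3\lesssim um^3\lambda^2\kappa$.

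In case I, $\sum_k\|a_{g+k}\|^2=\|\xi\|^2\|\chi\|^2$ with $\xi=(CZ)_g$ and $\chi=(Z_g'D_{g,k}Z_k)_{k\ne g}$. Here $\E^g\|\chi\|^2\lesssim m\ell_gz_g$. By Lemma~\ref{lem:mom}.2 and the inequality $e_gm\lambda\ell_g\le e_g^2+m^2\lambda^2\ell_g^2$,
\[
R_3\lesssim um\lambda\sum_g\big[(e_g+u\kappa_g)m\ell_g+\nu\lambda^2\kappa_g\big]\lesssim um\sum_ge_g^2+um^3\lambda^2\kappa\lesssim\delta.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:t}}

By \eqref{eq:means}, the two variables inside the absolute values have means $\bar Z'\cS\Omega\cS\bar Z$ and $\frac12\tau(\cS,\cS)$. These are nonnegative and sum to $\omega^2$. Both variables have variance $\lesssim\delta$, and $\big||x|-a\big|\le|x-a|$ for $a\ge0$. So $\E(\tilde\omega^2_{\rm L3CO}-\omega^2)^2\lesssim\delta=o(\omega^4)$. The claim about $t$-statistics follows from Theorems~\ref{thm:clt} and \ref{thm:main} and Slutsky's lemma.\qed

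\section{Technical Lemmas}\label{sec:tech}

\begin{lem}\label{lem:hoeffding}
Suppose that $\E_gF_g=0$ for each $g$, and that $F_g$ is a sum of square integrable terms, each depending on at most four clusters. Then $\E(\sum_gF_g)^2\le4\sum_g\E F_g^2$.
\end{lem}

\begin{proof}
The $\E_g$ are commuting orthogonal projections on $L^2$. So the operators $Q_T=\prod_{g\in T}(I-\E_g)\prod_{g\notin T}\E_g$, for $T\subseteq\{1,\dots,G\}$, are mutually orthogonal projections that sum to the identity. By hypothesis, $Q_TF_g=0$ unless $g\in T$ and $|T|\le4$. Therefore
\[
\E\Big(\sum_gF_g\Big)^2=\sum_{|T|\le4}\E\Big(\sum_{g\in T}Q_TF_g\Big)^2\le4\sum_g\sum_T\E(Q_TF_g)^2=4\sum_g\E F_g^2.\qedhere
\]
\end{proof}

The first part of the next lemma is a version of KMPW's Lemma G.3.

\begin{lem}\label{lem:mom}
\begin{enumerate}
\item $\E\|Z_g\|^4\lesssim m^2$, and $\E[(\|\eps_g\|^2+\|Z_g\|^2)\|N\eps_g\|^2]\lesssim\nu\|N\|_F^2$ for nonrandom $N$.
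\item If $\xi=\xi_0+\sum_lN_l\eps_l$ and $\chi=\chi_0+\sum_lL_l\eps_l$ are vectors with nonrandom coefficients, then
\[
\E\big[\|\xi\|^2\|\chi\|^2\big]\lesssim\E\|\xi\|^2\,\E\|\chi\|^2+\nu\max_l\|L_l\|^2\sum_l\|N_l\|_F^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Jensen's inequality gives $\E\|\eps_g\|^{2q}\lesssim m^q$. For a unit vector $x$, the bound $|x'\eps_g|\le\|\eps_g\|$ and H\"older's inequality give
\[
\E\big[(x'\eps_g)^2\|\eps_g\|^2\big]\le\E\Big[|x'\eps_g|^{\frac{2(q-2)}{q-1}}\|\eps_g\|^{\frac{2q}{q-1}}\Big]\le u^{\frac{q-2}{q-1}}\big(\E\|\eps_g\|^{2q}\big)^{\frac1{q-1}}\lesssim\nu.
\]
Part 1 follows by summing over the rows of $N$, since $\|Z_g\|^2\lesssim m+\|\eps_g\|^2$ and $um\lesssim\nu$.

For part 2, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ reduces the claim to $\xi_0=0$ and $\chi_0=0$. Expand the product into a sum over four cluster indices. A term has mean zero if some index occurs exactly once. Each of the three ways of forming two distinct pairs contributes at most $\E\|\xi\|^2\E\|\chi\|^2$, by Cauchy--Schwarz. The terms with four equal indices contribute $\sum_l\E[\|N_l\eps_l\|^2\|L_l\eps_l\|^2]$, which part 1 bounds.
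\end{proof}

\begin{lem}\label{lem:quad}
For $t\in[0,1]$, the variable $(\bar Z+t\eps)'C'\Omega DZ$ has mean $\bar Z'C'\Omega D\bar Z+t\tr(C'\Omega D\Omega)$ and variance $\lesssim\delta_1$.
\end{lem}

\begin{proof}
With $\Psi=C'\Omega D$, the variable equals
\[
\bar Z'\Psi\bar Z+\eps'(t\Psi+\Psi')\bar Z+t\sum_{g\ne h}\eps_g'\Psi_{g,h}\eps_h+t\sum_g\eps_g'\Psi_{g,g}\eps_g,
\]
which gives the mean. The linear term has variance $\lesssim u^3(\mu^2+\tilde\mu^2)$. By Lemma~\ref{lem:hoeffding}, the next sum has variance $\lesssim u^2\|\Psi\|_F^2\lesssim u^4\kappa$. The last sum has independent terms, and $\|\Psi_{g,g}\|_F^2\le u^2\|C_{\bullet,g}\|^2\|D_{\bullet,g}\|_F^2\lesssim u^2\lambda\kappa_g$. By Lemma~\ref{lem:mom}.1, its variance is $\lesssim\nu u^2\lambda\kappa$.
\end{proof}

\end{document}
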